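# THE BIAS OF THE PREFIX ENTROPY ESTIMATOR FOR GIBBS FIELDS AND THE CRITICAL POINT OF THE PLANAR ISING MODEL

Claude

*Autonomous unpublished manuscript*

At each site of a cube of side $n$ in $\mathbb Z^d$, $d\ge2$, take the side of the smallest cubic pattern which starts there and at no other site of the cube. Quas showed that, under a Doeblin condition, the average of these lengths is asymptotic to $(d\log n/h)^{1/d}$, where $h$ is the entropy. We find the next term, almost surely, for finite-range Gibbs fields which are factors of independent fields, mix at a polynomial rate and satisfy a bound on energy correlations. It consists of a constant, given by a surface entropy, and an oscillation governed by the fluctuations of the energy. Both can be removed by linear regression. For the plus state of the nearest-neighbour Ising ferromagnet, in every dimension $d\ge2$ and throughout the phase diagram, we prove that this term converges if and only if $d=2$ and the model is at its critical point.

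*Key words and phrases:* entropy estimation, prefixes, Gibbs fields, surface entropy, Ising model.

**Introduction.** Grassberger [17] proposed to estimate entropy by measuring how much of a sample must be read at each position before that position can be told apart from all the others. Quas [25] extended this estimator to random fields. In dimension one he observed that its error is large but systematic. He conjectured that, for a suitable class of processes, the average prefix length is almost surely $(\log n)/h+C+o(1)$, so that linear regression would remove the error. This paper treats the same question for his random field estimator. The error matters more there, since prefix lengths grow only like $(\log n)^{1/d}$.

Let $d\ge2$, let $S$ be a finite set with at least two elements, and let $X$ be a stationary field with law $\mu$ on $S^{\mathbb Z^d}$ and entropy $h>0$. Write $(T_ux)_v=x_{u+v}$, $|v|=\max|v_i|$ and $A_k=\{0,\dots,k-1\}^d$. Let $\mathcal P_k(x)$ be the set of configurations which agree with $x$ on $A_k$. For $n\ge2$ and $v\in A_n$, the prefix length and its average are

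$$L_v^n(x)=\inf\{k:\mathcal P_k(T_vx)\ne\mathcal P_k(T_ux)\ \ \forall u\in A_n\setminus\{v\}\},\qquad \hat L^n=n^{-d}\sum_{v\in A_n}L_v^n .$$

Put $\ell_n=(d\log n/h)^{1/d}$. Theorem 2 of [25] says that $\hat L^n/\ell_n\to1$ almost surely for ergodic fields satisfying a Doeblin condition. The counterpart of Quas' conjecture is that $\hat L^n-\ell_n$ converges.

We consider Gibbs measures for an energy $\sum_v\phi\circ T_v$, where the real function $\phi$ depends only on the coordinates in $A_{r+1}$ for some $r\ge1$. Thus the conditional law on a finite set, given the other coordinates, is proportional to $\exp(-\sum\phi\circ T_v)$, the sum being over the terms which involve that set. The Ising model has $S=\{-1,1\}$, $r=1$ and

$$\phi(x)=-\beta\sum_{i=1}^d x_0x_{e_i}-\lambda x_0 .$$

Its plus state is the limit of the finite-volume measures with plus boundary conditions, and its critical point is $(\beta,\lambda)=(\beta_c,0)$. Its specific heat is

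$$\sigma^2=\sum_v\operatorname{Cov}(\phi,\phi\circ T_v)\in(0,\infty],$$

a sum of nonnegative terms by Griffiths' inequality.

**Theorem 1.** *Let $\mu$ be the plus state of the Ising model on $\mathbb Z^d$, with $d\ge2$, $\beta>0$ and $\lambda\ge0$. For $\mu$-almost every $x$ the sequence $\hat L^n(x)-\ell_n$ is bounded, and it converges if and only if*

$$d=2,\qquad\beta=\beta_c,\qquad\lambda=0 .$$

*If $d=2$ and $h_1$ is the entropy of the process of spins along a coordinate axis, then almost surely*

$$\hat L^n=\ell_n+\frac32-\frac{h_1}{h}+\sum_{j=1}^\infty\frac{\sin 2\pi j(\ell_n-h_1/h)}{\pi j}\exp\Big(-\frac{\pi^2j^2\sigma^2}{2h^2}\Big)+o(1).\tag{1}$$

*At the planar critical point $\sigma^2=\infty$, and the series is zero.*

This will follow from a general result, which needs three conditions.

(A) $X$ is a factor of an independent identically distributed field.

(B) There are $a>0$ and $C$ such that $|\mu(E\cap T_v^{-1}F)-\mu(E)\mu(F)|\le Ck^C|v|^{-a}$ whenever $v\ne0$ and the events $E,F$ depend only on the coordinates in $A_k$.

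(C) $\sum_{|v|\le k}|\operatorname{Cov}(\phi,\phi\circ T_v)|=O(k^{d-7/4})$.

A *slab* of direction $i$ in $A_k$ is a set $\{v\in A_k:j\le v_i<j+r\}$ with $0\le j\le k-r$. The entropy of $X$ on such a slab is $(h_i+o(1))k^{d-1}$, where $h_i$ is the entropy of a field indexed by $\mathbb Z^{d-1}$. Define

$$s=\sum_{i=1}^d(h_i-rh),\qquad c=\frac{s}{dh},\qquad \xi_k=\sum_{v\in A_k}(\phi\circ T_v-\mathbf E\phi),\qquad Y_k=\frac{\xi_k}{dhk^{d-1}} .$$

Finally let $\Psi_k(y)=\frac12-\mathbf E\{y-Y_k\}$, where the braces denote the fractional part. This function has period one and mean zero.

**Theorem 2.** *Let $\mu$ be a stationary Gibbs measure as above, with $d\ge2$, satisfying (A), (B) and (C). Then almost surely, for every $\varepsilon>0$ and all large $n$, with $m=\lfloor\ell_n\rfloor$,*

$$\Psi_m(\ell_n-c-\varepsilon)-2\varepsilon\ \le\ \hat L^n-\ell_n-\tfrac12+c\ \le\ \Psi_m(\ell_n-c+\varepsilon)+2\varepsilon .\tag{2}$$

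*If the law of $Y_k$ modulo one tends to the uniform law, then $\hat L^n-\ell_n\to\frac12-c$ almost surely. Otherwise $\hat L^n-\ell_n$ almost surely fails to converge.*

The oscillation comes from rounding. Increasing the side of a pattern by one adds about $dhk^{d-1}$ to its information, and only fluctuations of the energy on this scale can smooth out the steps. In particular, the criterion fails whenever $k^{-d/2}\xi_k$ has a normal limit. At the planar critical point the energy fluctuates just enough, by a logarithmic factor. At the three-dimensional critical point the usual bounds are exactly borderline, and we decide that case by an explicit estimate.

In dimension one, the expected prefix length was found to constant order by Jacquet and Szpankowski [19] for independent symbols and by Fayolle and Ward [10] for Markov chains. There a periodic term appears only in arithmetic cases. For fields, first-order results are in [21] and [25]. Occurrence and repetition times of single patterns were studied in [1] for strongly mixing Gibbs fields and in [5] for the low-temperature Ising model. These papers do not give the second term of $\hat L^n$.

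Our first lemma is a Shannon–McMillan theorem with a surface correction, which needs only condition (A). The closest earlier results known to us are the theorems of Föllmer and Ort [12] and Brettschneider [4] on the information carried by a surface. Related quantities for the planar Ising model were computed numerically in [22]. We also use two familiar devices: a renewal function, as in the analysis of tries [20], and conditioning on a grid, as in [7].

Section 1 proves Theorem 2. Sections 2 and 3 prove Theorem 1 in the plane and in higher dimensions. Section 4 shows that regression removes the bias under the hypotheses of Theorem 2, and Section 5 lists some problems.

## 1. Proof of Theorem 2

The letter $C$ denotes constants depending only on $\mu$ and $\phi$. Write $I_k(x)=-\log\mu(\mathcal P_k(x))$, with $I_0=0$. The *interior* of $A_k$ is $A_k^\circ=\{r,\dots,k-r-1\}^d$, and its *frame* is $A_k\setminus A_k^\circ$. We use three standard properties of Gibbs measures (see [13]).

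First, there is an $\alpha<1$ such that the probability of any pattern on a finite set $B$, given all other coordinates, lies between $(1-\alpha)^{|B|}$ and $\alpha^{|B|}$.

Second, the conditional law of the interior of a cube, given all other coordinates, depends only on its frame.

Third, the variational principle gives

$$I_k=hk^d+\xi_k+b_k,\qquad |b_k|\le Ck^{d-1}.\tag{3}$$

Changing a coordinate in $A_k^\circ$ changes $I_k$ and $\xi_k$ by the same amount. Hence $b_k$ depends only on the $O(k^{d-1})$ coordinates in $F_k=A_{k+r}\setminus A_k^\circ$. Changing one of these changes $b_k$ by at most $C$.

The proof has three steps. Lemma 1 identifies $b_k$. Lemma 2 compares $\hat L^n$ with the renewal function

$$U(t)=\sum_{k\ge0}\mu(I_k\le t).$$

Lemma 3 evaluates $U$.

**Lemma 1.** *If (A) holds, then $H(X_{A_k})=hk^d+sk^{d-1}+o(k^{d-1})$, and $b_k/k^{d-1}\to s$ in $L^1$.*

P r o o f. Fix $\delta>0$. By (A) there is a field $X'$, jointly stationary with $X$, such that $\mathbf P(X_v\ne X'_v)\le\delta$ and $X'_v$ is a function of the independent variables within some distance $R$ of $v$. By Fano's inequality,

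$$|H(X_B)-H(X'_B)|\le\delta'|B|$$

for every finite $B$, where $\delta'\to0$ as $\delta\to0$.

Let $W$ be a union of a bounded number of slabs in $A_k$, in which the distances between parallel slabs tend to infinity. Delete from each slab the sites within distance $2R$ of another slab. For large $k$ this removes $O_R(k^{d-2})$ sites, and the restrictions of $X'$ to the remaining pieces are independent. So $H(X'_W)$ is the sum of the entropies of $X'$ on the slabs, up to $O_R(k^{d-2})$. Returning to $X$ and letting $\delta\to0$, we find that $H(X_W)$ is the sum of the entropies of $X$ on the slabs, up to $o(k^{d-1})$.

Put $\eta=\sum_ih_i$. The frame of $A_k$ has two slabs in each direction, so its entropy is $(2\eta+o(1))k^{d-1}$. The cube $A_{2k-r}$ is the union of the $2^d$ cubes $A_k+(k-r)u$, $u\in\{0,1\}^d$. The union of their frames has three slabs in each direction, and given this union their interiors are independent. Therefore

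$$H(X_{A_{2k-r}})-3\eta(2k)^{d-1}=2^d\big(H(X_{A_k})-2\eta k^{d-1}\big)+o(k^{d-1}).$$

In terms of $a_j=j^{-d}H(X_{A_{j+r}})$, this reads $a_j-a_{2j}=(\eta+o(1))/(2j)$. Sum along $j,2j,4j,\dots$ and use $a_j\to h$. We obtain $a_j=h+(\eta+o(1))/j$, which is the first assertion. By (3), it says that $\mathbf Eb_k/k^{d-1}\to s$.

Next, $b_k(X')$ is a function of $O_R(k^{d-1})$ independent variables, each of which can change it by $O_R(1)$. Using the Efron–Stein inequality for the second estimate, we have

$$|b_k(X)-b_k(X')|\le C\,|\{v\in F_k:X_v\ne X'_v\}|,\qquad \operatorname{Var}b_k(X')=O_R(k^{d-1}).\tag{4}$$

Since $d\ge2$, it follows that $\limsup k^{1-d}\,\mathbf E|b_k-\mathbf Eb_k|\le C\delta$. As $\delta$ is arbitrary, Lemma 1 follows.

From now on write $\ell=\ell_n$ and $N=n^d$, so that $\log N=h\ell^d$. Let $k_1=O(\ell)$ be the least integer with $\alpha^{k_1^d/2}\le N^{-3}$. For $k>k_1$ we have $I_k\ge6\log N$, so such $k$ do not contribute to the values of $U$ used below. These values are therefore $O(\ell)$.

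**Lemma 2.** *If (B) holds, then almost surely*

$$U(\log N-2\sqrt\ell)-o(1)\le\hat L^n\le U(\log N+2\sqrt\ell)+o(1).$$

P r o o f. Let $\Pi_k$ be the proportion of sites of $A_n$ whose pattern of side $k$ also starts at another site of $A_n$. Then $\hat L^n=\sum_{k\ge0}\Pi_k$.

For $u\ne0$, colour $\mathbb Z^d$ with two colours so that $v$ and $v+u$ always differ. One colour occupies a set $B\subset A_k$ of at least $k^d/2$ sites, and $B+u$ is disjoint from $B$. Conditioning on the coordinates outside $B$ gives

$$\mathbf P\big(\mathcal P_k(T_uX)=\mathcal P_k(X)\big)\le\alpha^{k^d/2}.\tag{5}$$

In particular $\sum_{k>k_1}\mathbf E\Pi_k=O(N^{-2})$.

Let $k\le k_1$ and $\omega=e^{-\sqrt\ell}$. Call a pattern $w$ on $A_k$ *heavy* if $\mu[w]\ge1/(\omega N)$, and *light* if $\mu[w]<\omega/N$. Let $f_k^-$ and $f_k^+$ be the proportions of sites of $A_n$ whose patterns are, respectively, heavy and not light. Let $\Pi'_k$ be the proportion whose patterns are light and repeated. There are at most $\omega N$ heavy patterns, so

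$$f_k^--\omega\le\Pi_k\le f_k^++\Pi'_k,\qquad \mathbf Ef_k^\pm=\mu(I_k\le\log N\pm\sqrt\ell).$$

We may assume that $a\le1$ in (B). Then $\operatorname{Var}f_k^\pm=O(\ell^Cn^{-a})$, which is at most $\omega^2$ for large $n$.

It remains to estimate $\mathbf E\Pi'_k$. Light patterns exist only if $(1-\alpha)^{k^d}<1/N$. In that case the right side of (5) is at most $N^{-2\theta}$, for a constant $\theta>0$. Repetitions at distance at most $n^\theta$ thus contribute $O(N^{-\theta})$.

Suppose that $|u|>n^\theta$, and let $w'$ be the restriction of $w$ to the frame. Conditioning on the two frames and applying (B), we get

$$\frac{\mu([w]\cap T_u^{-1}[w])}{\mu[w]^2}=\frac{\mu([w']\cap T_u^{-1}[w'])}{\mu[w']^2}\le1+Ck^Cn^{-a\theta}e^{Ck^{d-1}}\le2$$

for large $n$, because $k^{d-1}=o(\log n)$. These repetitions contribute at most $2N\sum_{w\text{ light}}\mu[w]^2\le2\omega$.

Summing over $k$ gives

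$$U(\log N-\sqrt\ell)-\mathcal R_n\le\hat L^n\le U(\log N+\sqrt\ell)+\mathcal R_n,$$

where $\mathcal R_n\ge0$ and $\mathbf E\mathcal R_n=O(\ell e^{-\sqrt\ell})$. Along $n_j=\lceil e^{\sqrt j}\rceil$ we have $\ell\asymp j^{1/(2d)}$, so these expectations are summable and $\mathcal R_{n_j}\to0$ almost surely. Finally, $n^d\hat L^n$ is nondecreasing in $n$, and $n_{j+1}/n_j=1+O(j^{-1/2})=1+o(1/\ell)$. This extends the bounds to all $n$, with $2\sqrt\ell$ in place of $\sqrt\ell$. Lemma 2 follows.

**Lemma 3.** *Suppose that (A) and (C) hold, and fix $0<\varepsilon<1$. If $|t-h\ell^d|\le2\sqrt\ell$ and $m=\lfloor\ell\rfloor$, then*

$$\mathbf E\lfloor\ell-c-\varepsilon-Y_m\rfloor+1-o(1)\le U(t)\le\mathbf E\lfloor\ell-c+\varepsilon-Y_m\rfloor+1+o(1).$$

P r o o f. Put $D=dhm^{d-1}$ and $J=\lceil\ell^{1/3}\rceil$. By (C), every set $B$ of diameter $O(\ell)$ satisfies

$$\operatorname{Var}\Big(D^{-1}\sum_{v\in B}\phi\circ T_v\Big)=O\big(|B|\,\ell^{1/4-d}\big).\tag{6}$$

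We compare

$$Z_k=\frac{I_k-t}{D}\qquad\text{with}\qquad Z'_k=k-\ell+c+Y_m .$$

We have $U(t)=\sum_{k\ge0}\mathbf P(Z_k\le0)$, while

$$\mathbf E\lfloor\ell-c\pm\varepsilon-Y_m\rfloor+1=\sum_{k\ge0}\mathbf P(Z'_k\le\pm\varepsilon)-\sum_{k<0}\mathbf P(Z'_k>\pm\varepsilon).$$

Suppose first that $0\le k\le k_1$ and $|k-\ell|>J$. By (3), the indicators of $Z_k\le0$ and of $k\le\ell$ can differ only if $|\xi_k|\ge\frac12h\ell^{d-1}|k-\ell|$. By (6), this has probability $O(\ell^{1/4}|k-\ell|^{-2})$. The sum of these probabilities is $O(\ell^{-1/12})$. The same estimate applies to the events $Z'_k\le\pm\varepsilon$ for all integers $k$ with $|k-\ell|>J$.

We may therefore restrict attention to $|k-\ell|\le J$, as we do for the rest of the proof. In this range

$$Z_k-Z'_k=\frac{\xi_k-\xi_m}{D}+\rho_k+O(\ell^{-1/3}),\qquad \rho_k=\frac{b_k-sk^{d-1}}{D},$$

and $|\rho_k|\le C$. Put $M=\max_k|\xi_k-\xi_m|/D$. Bounding the maximum of the squares by their sum, (6) gives $\mathbf EM^2=O(J^2\ell^{-3/4})=o(1)$.

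Call $k$ *bad* if $Z_k\le0$ and $Z'_k>\varepsilon$, or if $Z_k>0$ and $Z'_k\le-\varepsilon$. It suffices to show that the expected number of bad $k$ tends to zero. A bad $k$ satisfies

$$\varepsilon\le|Z'_k|\le|Z_k-Z'_k|\le M+C .$$

The numbers $Z'_k$ are spaced one apart, so at most $2M+C$ values of $k$ are bad. Hence the event $M>\varepsilon/3$ contributes $O_\varepsilon(\mathbf EM^2)=o(1)$. Off this event, and for large $\ell$, a bad $k$ has $|\rho_k|>\varepsilon/2$ and $|Z'_k|\le K$, where $K$ is a constant. It remains to show that

$$\Sigma=\sum_k\mathbf P\big(|\rho_k|>\varepsilon/2,\ |Z'_k|\le K\big)\longrightarrow0 .$$

Lemma 1 alone does not give this, because the relevant $k$ are random and the number of candidates grows.

Take $\delta$ and $X'$ as in Lemma 1, and put $\nu_k=\ell^{1-d}|\{v\in F_k:X_v\ne X'_v\}|$. By Lemma 1 and (4),

$$|\rho_k(X)-\rho_k(X')|\le C\nu_k,\qquad|\mathbf E\rho_k(X')|\le C\delta+o(1),\qquad\operatorname{Var}\rho_k(X')=O_R(1/\ell).$$

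If $\delta$ is small compared with $\varepsilon$, then $\sum_k\mathbf P(|\rho_k(X')|>\varepsilon/4)=O_{R,\varepsilon}(J/\ell)$. Consequently

$$\Sigma\le\frac C\varepsilon\,\mathbf E\sum_k\nu_k\mathbf 1(|Z'_k|\le K)+o(1).\tag{7}$$

We now average over small translations. Let a superscript $u\in A_J$ indicate that both fields have been shifted by $u$. This does not change the expectation in (7). The sum inside that expectation is bounded, and (6) gives $\mathbf P(|Y_m^u-Y_m|>1)=O(J\ell^{-3/4})$. So, uniformly in $u$, the expectation is at most

$$\mathbf E\sum_k\nu_k^u\,\mathbf 1(|Z'_k|\le K+1)+o(1).$$

All the sets $F_k+u$ lie in one set $F^*$ of $O(J\ell^{d-1})$ sites. For fixed $k$, a given site belongs to $F_k+u$ for $O(J^{d-1})$ values of $u\in A_J$, since $F_k$ is covered by $3rd$ hyperplanes parallel to the faces. Thus, for every $k$,

$$J^{-d}\sum_{u\in A_J}\nu_k^u\le\frac{C}{J\ell^{d-1}}\,|\{v\in F^*:X_v\ne X'_v\}| .$$

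The right side does not depend on $k$ and has expectation at most $C\delta$. At most $2K+3$ of the indicators are nonzero, so $\limsup\Sigma\le C\delta/\varepsilon$. Letting $\delta\to0$ proves Lemma 3.

We can now finish the proof of Theorem 2. Since $\mathbf EY_m=0$,

$$\mathbf E\lfloor y-Y_m\rfloor+1=y+\tfrac12+\Psi_m(y).\tag{8}$$

Lemmas 2 and 3 therefore give (2). Equation (8) also shows that $y+\Psi_m(y)$ is nondecreasing. If $Y_m$ modulo one converges to a law without atoms, then $\Psi_m$ converges pointwise to a continuous function, and by this monotonicity it converges uniformly. For the uniform law the limit is zero, and (2) gives $\hat L^n-\ell_n\to\frac12-c$.

Conversely, suppose that the middle term of (2) has a limit $z$ at a point where (2) holds. Since $\ell_{n+1}-\ell_n\to0$, for large $m$ and any $y$ there is an $n$ with $\lfloor\ell_n\rfloor=m$ and $\ell_n-c-\varepsilon\in[y,y+\varepsilon]$ modulo one. Monotonicity and (2) give $\Psi_m(y)\le z+3\varepsilon+o(1)$. In the same way $\Psi_m(y)\ge z-3\varepsilon-o(1)$. So $\Psi_m\to z$ uniformly.

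For $j\ne0$, the $j$th Fourier coefficient of $\Psi_m$ is $\mathbf Ee^{-2\pi ijY_m}/(2\pi ij)$. These coefficients tend to zero, so $Y_m$ is asymptotically uniform modulo one. This proves Theorem 2.

## 2. The Ising model in the plane

We first check the hypotheses of Theorem 2 in all dimensions. Write $G(v)=\operatorname{Cov}(X_0,X_v)$, and let $\|v\|$ be the Euclidean norm. Besides the Griffiths and FKG inequalities [13], we use the following known results.

(i) If $(\beta,\lambda)\ne(\beta_c,0)$, then $G$ decays exponentially ([9] and the references there).

(ii) At the critical point with $d\ge3$, the Gibbs measure is unique [2] and $G(v)=O(|v|^{2-d})$ [14], [8].

(iii) At the critical point with $d=2$, $G(v)=O(|v|^{-1/4})$ [24], and $\operatorname{Cov}(\phi,\phi\circ T_v)$ is asymptotic to a positive multiple of $\|v\|^{-2}$ ([18], see also [15]).

(iv) In the planar plus state, all nearest-neighbour clusters of minus spins are almost surely finite. For $\lambda=0$ see [6]. The case $\lambda>0$ follows by monotonicity in $\lambda$.

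**Lemma 4.** *For $d\ge2$, $\beta>0$ and $\lambda\ge0$, the plus state satisfies (A), (B) and (C). The sum in (C) is $O(1)$ away from the critical point. At the critical point it is $O(k)$ if $d=3$, and $O(\log k)$ otherwise.*

P r o o f. Condition (A) is well known (compare [3]). Run the heat-bath dynamics from the all-plus configuration at time $-t$, using the same clocks and update variables for every $t$. The configurations at time zero decrease, as $t\to\infty$, to a configuration with law $\mu$. This limit is an equivariant function of the independent data at the sites.

If an event $E$ depends only on the spins in a finite set $B$, then both functions $\sum_{u\in B}x_u\pm\mathbf 1_E$ are increasing. If $F$ depends only on the spins in $B'$, the FKG inequality therefore gives

$$|\operatorname{Cov}(\mathbf 1_E,\mathbf 1_F)|\le\sum_{u\in B,\,v\in B'}G(u-v).$$

With (i)–(iii), this proves (B). It also bounds the sum in (C) away from the critical point.

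At the planar critical point, (iii) bounds that sum by $O(\log k)$. At the critical point with $d\ge3$, Lebowitz' inequality [23] gives

$$0\le\operatorname{Cov}(X_uX_{u'},X_vX_{v'})\le G(u-v)G(u'-v')+G(u-v')G(u'-v).$$

So $\operatorname{Cov}(\phi,\phi\circ T_v)=O(|v|^{4-2d})$, and summing proves Lemma 4.

By (i) and (iii), the planar specific heat is infinite exactly at the critical point. A large variance does not by itself imply equidistribution modulo one, so we need the following lemma.

**Lemma 5.** *For $d=2$ and every real $t\ne0$, we have $\mathbf Ee^{it\xi_m/m}\to e^{-t^2\sigma^2/2}$ as $m\to\infty$. The limit is zero when $\sigma^2=\infty$.*

P r o o f. Fix an integer $q\ge2$. By Lemma 4, replacing $m$ by the nearest multiple of $q$ changes $\xi_m/m$ by $o(1)$ in $L^2$. We may therefore assume that $q$ divides $m$.

Let $\Gamma$ be the grid of sites having a coordinate divisible by $q$. Its complement is a union of square cells $Q$. Let $\mathcal C$ be the union of the minus clusters which meet $\Gamma$, and let $\mathcal G$ be the $\sigma$-algebra generated by $\mathcal C$. Let $D_Q$ consist of the sites of $Q$ which are neither in $\mathcal C$ nor adjacent to it.

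All spins outside the sets $D_Q$ are $\mathcal G$-measurable, and every outer neighbour of $D_Q$ has spin plus. Given the spins on $\Gamma$, the cells are independent. Within a cell, the event that $\mathcal C\cap Q$ equals a given set does not involve the spins in the resulting $D_Q$. Hence, given $\mathcal G$, the configurations in the sets $D_Q$ are independent, with the plus-boundary laws $\mu^+_{D_Q}$.

Let $W_Q$ be the sum of the bond and field energies which involve $D_Q$, minus its conditional expectation given $\mathcal G$. Then

$$\xi_m=\sum_{Q\subset A_m}W_Q+\zeta_m,\qquad\zeta_m=\mathbf E(\xi_m\mid\mathcal G).$$

The $W_Q$ are bounded for fixed $q$. Their conditional variances $V_Q$ are translates of one local function. Put $\sigma_q^2=q^{-2}\mathbf EV_Q$. Since $\mu$ is mixing, the ergodic theorem for $q\mathbb Z^2$ gives, almost surely,

$$\mathbf E\Big(e^{it\sum W_Q/m}\,\Big|\,\mathcal G\Big)=\prod_{Q\subset A_m}\Big(1-\frac{t^2V_Q}{2m^2}+O_{q,t}(m^{-3})\Big)\longrightarrow e^{-t^2\sigma_q^2/2}.$$

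Therefore

$$\mathbf Ee^{it\xi_m/m}=e^{-t^2\sigma_q^2/2}\,\mathbf Ee^{it\zeta_m/m}+o(1).\tag{9}$$

We claim that $\liminf_{q\to\infty}\sigma_q^2\ge\sigma^2$. Regard $\mu_D^+$ as a measure on configurations which are plus outside $D$. Then

$$V_Q=\sum_{u,v}\operatorname{Cov}_{\mu^+_{D_Q}}(\phi\circ T_u,\phi\circ T_v),$$

and every term is nonnegative by Griffiths' inequality. This positivity is the reason for exposing the minus clusters as well as the grid.

Given $0<M<\sigma^2$, choose $R$ with $\sum_{|v|\le R}\operatorname{Cov}_\mu(\phi,\phi\circ T_v)>M$. Since $\mu_D^+\to\mu$ as $D$ increases to $\mathbb Z^2$, there is an $R'$ such that the same inequality holds under $\mu_D^+$ for every finite $D$ containing the ball $\{|v|\le R'\}$. So $V_Q$ is at least $M$ times the number of sites whose $R'$-ball lies in $D_Q$. By (iv), the expectation of this number is $(1-o(1))q^2$ as $q\to\infty$. This proves the claim.

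If $\sigma^2=\infty$, the result follows from (9) on letting $q\to\infty$. If $\sigma^2<\infty$, then

$$m^{-2}\mathbf E\zeta_m^2=m^{-2}\operatorname{Var}\xi_m-\sigma_q^2\longrightarrow\sigma^2-\sigma_q^2 .$$

This limit is nonnegative, and by the claim it tends to zero as $q\to\infty$. Again (9) gives the result, and Lemma 5 is established.

In the plane $Y_m=\xi_m/(2hm)$, so for $j\ne0$,

$$\mathbf Ee^{2\pi ijY_m}\to\exp\Big(-\frac{\pi^2j^2\sigma^2}{2h^2}\Big).$$

Thus $Y_m$ modulo one converges to a law with a continuous density, and this law is uniform exactly when $\sigma^2=\infty$. The Fourier series of $\frac12-\{y\}$ is $\sum_{j\ge1}(\sin2\pi jy)/(\pi j)$. Hence

$$\Psi_m(y)\longrightarrow\sum_{j\ge1}\frac{\sin2\pi jy}{\pi j}\exp\Big(-\frac{\pi^2j^2\sigma^2}{2h^2}\Big)$$

uniformly. By symmetry $c=h_1/h-1$. Substituting in (2) gives (1), and proves Theorem 1 for $d=2$.

## 3. The Ising model in higher dimensions

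Let $d\ge3$. Boundedness of $\hat L^n-\ell_n$ follows from (2) and Lemma 4. Except at the critical point with $d=3$, Lemma 4 gives $\operatorname{Var}\xi_m=O(m^d\log m)$, so that $Y_m\to0$ in $L^2$. Theorem 2 then excludes convergence. Indeed, (2) shows that almost surely

$$\hat L^n=\lceil\ell_n-c\rceil+o(1)\tag{10}$$

as long as $\ell_n-c$ stays a positive distance from the integers.

In the remaining case Lemma 4 gives only $\mathbf EY_m^2=O(1)$. But if $Y_m$ were asymptotically uniform modulo one, we would have

$$\liminf\mathbf EY_m^2\ge\lim\mathbf E\operatorname{dist}(Y_m,\mathbb Z)^2=\tfrac1{12}.$$

The next lemma therefore completes the proof of Theorem 1.

**Lemma 6.** *For $d=3$, $\beta=\beta_c$ and $\lambda=0$, we have $\limsup\mathbf EY_m^2<0.083<\frac1{12}$.*

P r o o f. We use three known results. Let $G_0$ be the lattice Green function, whose Fourier transform is $\hat G_0(p)=\big(2\sum_i(1-\cos p_i)\big)^{-1}$. It satisfies $G_0(v)\sim1/(4\pi\|v\|)$, and $G_0(0)=0.25273\ldots$ by [26]. The first result is the infrared bound [14], which in view of [2] says that $G$ has a spectral density with

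$$0\le\beta\hat G\le\hat G_0 .\tag{11}$$

In particular $\beta=\beta G(0)\le G_0(0)$. The second is Fisher's bound $\tanh\beta_c\ge1/5$ [11]. Together they give

$$1.5\le z\le1.658,\qquad\text{where }z=e^{2\beta}.\tag{12}$$

The third is Graham's inequality [16]. For four spins of a pair ferromagnet in zero field, write $\langle12\rangle$ for the expected product of spins 1 and 2, and so on. Then

$$\begin{aligned}\langle1234\rangle-\langle12\rangle\langle34\rangle\le{}&\langle13\rangle\langle24\rangle+\langle14\rangle\langle23\rangle-2\langle12\rangle\langle13\rangle\langle14\rangle\\&-2\langle13\rangle\big(\langle23\rangle-\langle12\rangle\langle13\rangle\big)\big(\langle34\rangle-\langle13\rangle\langle14\rangle\big).\end{aligned}\tag{13}$$

*Step 1: the covariance of two bonds.* Put

$$t=\tanh\beta,\qquad g=G(e_1),\qquad\kappa=\frac{(1-t)(1-g)}{1-tg},\qquad\nabla(v)=\max_{|u|\le1}|G(v+u)-G(v)| .$$

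By (11) and Parseval's identity, $\sum_v\nabla(v)^2<\infty$, since $\|p\|^2\hat G_0(p)^2$ is integrable over $[-\pi,\pi]^3$.

Let $y=x_0x_{e_i}$ and $y'=x_vx_{v+e_j}$, and let $\gamma$ be their covariance, which tends to zero as $|v|\to\infty$. Delete the couplings on these two bonds. The resulting measure $\mu'$ has density

$$\frac{(1-ty)(1-ty')}{Z},\qquad Z=(1-tg)^2+t^2\gamma,$$

with respect to $\mu$. By uniqueness, $\mu$ is the limit of the free-boundary measures. So $\mu'$ is a limit of finite zero-field ferromagnets, and it satisfies (13).

Direct calculation gives the following under $\mu'$, as $|v|\to\infty$.

- Each of $y,y'$ has mean $g'+o(1)$, where $g'=(g-t)/(1-tg)$.
- Their covariance is $(1-t^2)^2\gamma/Z^2$. This is because the covariance of two signs is four times the determinant of their table of probabilities.
- Each of the four correlations between an end of one bond and an end of the other is $G'+O(\nabla(v))$, where $G'=(1-t)^2G(v)/Z$. This follows from identities such as $x_0(1-ty)=x_0-tx_{e_i}$.

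Apply (13) with spins 1, 2 on the first bond and 3, 4 on the second. The main term on the right is

$$2G'^2\big(1-g'-g'(1-g')\big)=2G'^2(1-g')^2 .$$

Since $(1-g')(1-t)/(1+t)=\kappa$, we obtain

$$\gamma\le(2\kappa^2+o(1))\,G(v)^2+O\big(G(v)\nabla(v)+\nabla(v)^2\big).\tag{14}$$

*Step 2: summation.* We have $\sum_{|v|\le m}G(v)^2=O(m)$. By the Cauchy–Schwarz inequality, the last term of (14) sums to $O(\sqrt m)$ over $|v|\le m$. There are nine pairs $(i,j)$, so

$$\operatorname{Var}\xi_m\le18\kappa^2\beta^2\sum_{u,v\in A_m}G(u-v)^2+o(m^4).$$

By (11), both $G_0-\beta G$ and $G_0+\beta G$ are positive definite, and hence so is their product. We may therefore replace $\beta^2G^2$ by $G_0^2$ in this bound. As $Y_m=\xi_m/(3hm^2)$, it follows that

$$\limsup\mathbf EY_m^2\le\frac{\kappa^2}{h^2}\cdot\frac{\Delta}{8\pi^2},\qquad\Delta=\int_{[0,1]^3}\int_{[0,1]^3}\frac{dp\,dq}{\|p-q\|^2}.\tag{15}$$

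To bound $\Delta$, use $p-q$ as the variable. By symmetry take its coordinates to be $(\rho,\rho u,\rho v)$ with $\rho,u,v\in[0,1]$, at the cost of a factor 24. Integrating out $\rho$ gives

$$\Delta=2\int_0^1\!\!\int_0^1\frac{W}{1+w}\,du\,dv,\qquad W=6-2u-2v+uv,\quad w=u^2+v^2 .$$

The integrals of $W$, $Ww$ and $Ww^2$ are $\frac{17}4$, $\frac{31}{12}$ and $\frac{55}{24}$. Also $(1+w)(4-3w+w^2)=4+w(1-w)^2\ge4$. Therefore

$$\Delta\le\frac12\Big(17-\frac{31}4+\frac{55}{24}\Big)=\frac{277}{48}.\tag{16}$$

*Step 3: comparison of $\kappa$ with the entropy.* The pressure equals $h+3\beta g$. It is at least $\log2+3\log\cosh\beta$, since all terms of the high-temperature expansion of the partition function are nonnegative. Hence

$$h\ge3\beta(1-g)+h_0,\qquad h_0=3\log(1+1/z)-2\log2,$$

and $h_0>0$ on the interval (12). On the other hand,

$$\frac1\kappa=\frac1{1-g}+\frac{z-1}2 .$$

The Cauchy–Schwarz inequality now eliminates the unknown $g$:

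$$\sqrt{h/\kappa}\ \ge\ \sqrt{\tfrac32\log z}+\sqrt{\tfrac12(z-1)h_0}.\tag{17}$$

The second derivative of $(z-1)\log(1+1/z)$ is $-(3z+1)/(z^2(z+1)^2)$. So both expressions under the square roots are positive and concave in $z$, and the right side of (17) is concave on the interval (12). At $z=1.5$ it exceeds $0.7798+0.1911$, and at $z=1.658$ it exceeds $0.8708+0.0986$. Thus $\sqrt{h/\kappa}>0.969$. With (15) and (16), this gives

$$\limsup\mathbf EY_m^2\le\frac{277}{384\,\pi^2\,(0.969)^4}<0.083 .$$

This proves Lemma 6, and with it Theorem 1.

## 4. Estimation by linear regression

The estimator provided by [25] is $\tilde h_n=d\log n/(\hat L^n)^d$. Under the hypotheses of Theorem 2, almost surely,

$$\tilde h_n-h=-\frac{dh\,(\hat L^n-\ell_n)}{\ell_n}+O(\ell_n^{-2}).$$

Its error is therefore $O((\log n)^{-1/d})$, and is of smaller order only if $\hat L^n-\ell_n\to0$.

This never happens for the models of Theorem 1. Only the planar critical point needs checking. There the exact solution [24] gives $h=0.3064\ldots$ and $\mathbf EX_0X_{e_1}=1/\sqrt2$. Hence $h_1\le H(X_{e_1}\mid X_0)<0.417$, and the limit $\frac32-h_1/h$ exceeds $0.13$.

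Quas' proposal of regression nevertheless works, even when the bias oscillates, provided that a whole range of scales is used. For $u>0$ put $n(u)=\lceil\exp(u^d/d)\rceil$, and let $z_n=(d\log n)^{1/d}$. The least-squares slope of $\hat L^{n(u)}$ against $u$ on $(0,z_n]$ is

$$\hat a_n=\frac{12}{z_n^3}\int_0^{z_n}\Big(u-\frac{z_n}2\Big)\hat L^{n(u)}\,du .$$

It is a linear combination of $\hat L^2,\dots,\hat L^n$ whose coefficients do not depend on $\mu$.

**Theorem 3.** *Under the hypotheses of Theorem 2, and in particular for every Ising model of Theorem 1, almost surely*

$$\hat a_n^{-d}=h+o\big((\log n)^{-1/d}\big).$$

P r o o f. Write $\hat L^{n(u)}=h^{-1/d}u+\frac12-c+f(u)$. Since $\ell_{n(u)}-h^{-1/d}u\to0$, (2) shows that $f$ is bounded.

Integrate (2) over the range $m\le h^{-1/d}u<m+1$. Outside a set of length $o(1)$ we have $\lfloor\ell_{n(u)}\rfloor=m$. The monotonicity of $y+\Psi_m(y)$ allows $\ell_{n(u)}$ to be replaced by $h^{-1/d}u$, on doubling $\varepsilon$. As $\Psi_m$ has mean zero and $\varepsilon$ is arbitrary, the integral of $f$ over this range tends to zero.

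So $\int_0^zf=o(z)$, and integration by parts gives $\int_0^z(u-z/2)f(u)\,du=o(z^2)$. Hence $\hat a_n=h^{-1/d}+o(1/z_n)$, which proves Theorem 3.

## 5. Conjectures and problems

The predicted critical exponents of the three-dimensional Ising model suggest that $Y_m\to0$ there too, so that (10) should hold. Lemma 6 proves only enough to exclude convergence. By the proof of Lemma 4, the estimate $G(v)=o(1/|v|)$ would suffice.

We conjecture that $\hat L^n-\ell_n$ converges for the critical three-state Potts model in the plane. Its predicted energy correlations decay too slowly for (C), so Lemma 3 would have to be sharpened, and an analogue of Lemma 5 would be needed.

Finally, we do not know whether any Gibbs field satisfying (A), (B) and (C) has a convergent bias in dimension $d\ge3$. By Theorem 2, its energy would have to satisfy

$$\liminf_{k\to\infty} k^{2-2d}\operatorname{Var}\xi_k\ge\frac{d^2h^2}{12}.$$

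## REFERENCES

1. *Abadi M., Chazottes J.-R., Redig F., Verbitskiy E.* Exponential distribution for the occurrence of rare patterns in Gibbsian random fields. — Comm. Math. Phys., 2004, v. 246, p. 269–294.
2. *Aizenman M., Duminil-Copin H., Sidoravicius V.* Random currents and continuity of Ising model's spontaneous magnetization. — Comm. Math. Phys., 2015, v. 334, p. 719–742.
3. *van den Berg J., Steif J. E.* On the existence and nonexistence of finitary codings for a class of random fields. — Ann. Probab., 1999, v. 27, p. 1501–1522.
4. *Brettschneider J.* Shannon–MacMillan theorems for random fields along curves and lower bounds for surface-order large deviations. — Probab. Theory Related Fields, 2008, v. 142, p. 443–473.
5. *Chazottes J.-R., Redig F.* Occurrence, repetition and matching of patterns in the low-temperature Ising model. — J. Statist. Phys., 2005, v. 121, p. 579–605.
6. *Coniglio A., Nappi C. R., Peruggi F., Russo L.* Percolation and phase transitions in the Ising model. — Comm. Math. Phys., 1976, v. 51, p. 315–323.
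7. *Dobrushin R. L., Tirozzi B.* The central limit theorem and the problem of equivalence of ensembles. — Comm. Math. Phys., 1977, v. 54, p. 173–192.
8. *Duminil-Copin H.* Lectures on the Ising and Potts models on the hypercubic lattice. arXiv:1707.00520.
9. *Duminil-Copin H., Goswami S., Raoufi A.* Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature. — Comm. Math. Phys., 2020, v. 374, p. 891–921.
10. *Fayolle J., Ward M. D.* Analysis of the average depth in a suffix tree under a Markov model. — Discrete Math. Theor. Comput. Sci. Proc., 2005, v. AD, p. 95–104.
11. *Fisher M. E.* Critical temperatures of anisotropic Ising lattices. II. General upper bounds. — Phys. Rev., 1967, v. 162, p. 480–485.
12. *Föllmer H., Ort M.* Large deviations and surface entropy for Markov fields. — Astérisque, 1988, v. 157–158, p. 173–190.
13. *Friedli S., Velenik Y.* Statistical Mechanics of Lattice Systems. Cambridge: Cambridge Univ. Press, 2017.
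14. *Fröhlich J., Simon B., Spencer T.* Infrared bounds, phase transitions and continuous symmetry breaking. — Comm. Math. Phys., 1976, v. 50, p. 79–95.
15. *Giuliani A., Greenblatt R. L., Mastropietro V.* The scaling limit of the energy correlations in non-integrable Ising models. — J. Math. Phys., 2012, v. 53, 095214.
16. *Graham R.* An improvement of the Griffiths–Hurst–Sherman inequality for the Ising ferromagnet. — J. Statist. Phys., 1982, v. 29, p. 185–191.
17. *Grassberger P.* Estimating the information content of symbol sequences and efficient codes. — IEEE Trans. Inform. Theory, 1989, v. 35, p. 669–675.
18. *Hecht R.* Correlation functions for the two-dimensional Ising model. — Phys. Rev., 1967, v. 158, p. 557–561.
19. *Jacquet P., Szpankowski W.* Autocorrelation on words and its applications: analysis of suffix trees by string-ruler approach. — J. Combin. Theory Ser. A, 1994, v. 66, p. 237–269.
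20. *Janson S.* Renewal theory in the analysis of tries and strings. — Theoret. Comput. Sci., 2012, v. 416, p. 33–54.
21. *Kontoyiannis I., Algoet P. H., Suhov Yu. M., Wyner A. J.* Nonparametric entropy estimation for stationary processes and random fields, with applications to English text. — IEEE Trans. Inform. Theory, 1998, v. 44, p. 1319–1327.
22. *Lau H. W., Grassberger P.* Information theoretic aspects of the two-dimensional Ising model. — Phys. Rev. E, 2013, v. 87, 022128.
23. *Lebowitz J. L.* GHS and other inequalities. — Comm. Math. Phys., 1974, v. 35, p. 87–92.
24. *McCoy B. M., Wu T. T.* The Two-Dimensional Ising Model. Cambridge, MA: Harvard Univ. Press, 1973.
25. *Quas A. N.* An entropy estimator for a class of infinite alphabet processes. — Teor. Veroyatnost. i Primenen., 1998, v. 43, no. 3, p. 610–621.
26. *Watson G. N.* Three triple integrals. — Quart. J. Math., 1939, v. 10, p. 266–276.
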